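\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\pagestyle{plain}
\title{The growth rate of the Graver complexity of $M$-fold matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $A$ be an integer matrix with connected column matroid and kernel of
dimension $d\geq2$. We show that the Graver complexity of the $M$-fold matrix
$A^{(M)}$ has a growth rate $\gamma(A)=\lim_{M\to\infty}g(A^{(M)})^{1/M}$, and
that a finite determinant maximization problem gives $\gamma(A)$ up to a factor
$(2\sqrt e)^d$. The exponential lower bound of Finhold and Hemmecke has base at
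most $d$. We prove that $\gamma(A)>d$ for every such $A$, and that
$\gamma(A)\geq((1-o(1))d)^{d/2}$ as $d\to\infty$. For the complete bipartite
graphs $K_{t,M}$ we find the sharp constant: the growth rate in $M$ is
$((2-o(1))t)^{t/2}$ as $t\to\infty$.
\end{abstract}

\section{Introduction}

Let $A$ be an integer matrix with $n$ columns, and let
$\Lambda=\ker(A)\cap\Z^n$ have rank $d$. Write $x\sqsubseteq y$ if
$x_iy_i\geq0$ and $|x_i|\leq|y_i|$ for all $i$. The \emph{Graver basis} $\G(A)$
consists of the $\sqsubseteq$-minimal nonzero vectors of $\Lambda$, and every
vector of $\Lambda$ is a sign-compatible sum of its elements. It contains the
\emph{circuits}, the vectors of minimal support with relatively prime entries.
The \emph{$M$-fold matrix}
\[
A^{(M)}=\begin{pmatrix}I_n&\cdots&I_n\\A&&\\&\ddots&\\&&A\end{pmatrix}
\]
has as its integer kernel the vectors $(x_1,\dots,x_M)\in\Lambda^M$ whose
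\emph{bricks} $x_m$ sum to zero. The \emph{Graver complexity} $g(A)$ is the
largest number of nonzero bricks in an element of any $\G(A^{(M)})$. Santos and
Sturmfels \cite{SS} proved that
\begin{equation}\label{eq:SS}
g(A)=\max\{\|h\|_1:h\in\G(\G(A))\}<\infty,
\end{equation}
where $\G(A)$ is read as a matrix of columns. Hence
$|\G(A^{(M)})|=O(M^{g(A)})$, a fact that underlies $N$-fold integer programming
\cite{DHOW}.

We ask how fast $g(A^{(M)})$ grows when $A$ is fixed, and put
\[
\gamma(A)=\liminf_{M\to\infty}g(A^{(M)})^{1/M}.
\]
The most studied case is the row $\mathbf 1_t$ of $t$ ones. Here
$A_{t\times M}=\mathbf 1_t^{(M)}$ is the incidence matrix of $K_{t,M}$, whose
Graver complexity governs three-way tables with fixed line sums. Berstein and
Onn \cite{BO} showed that $g(A_{3\times M})$ lies between $\Omega(2^M)$ and
$O(M^46^M)$. Kudo and Takemura \cite{KT} obtained
$g(A_{t\times M})=\Omega((t-1)^M)$. Finhold and Hemmecke \cite{FH} gave a
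recursion for general $A$ that adds one brick at a time. It improves the
constant for $t=3$ and yields $g(A^{(M)})=\Omega((g_0-1)^M)$, where
$g_0\geq3$ is the largest support size of a circuit of $\G(A)$. Since
$g_0\leq d+1$, each of these lower bounds has base at most $d$.

Call $A$ \emph{connected} if its column matroid is connected, that is, if any
two columns lie in the support of a common circuit. In general, $\Lambda$ is the
direct sum, on disjoint coordinates, of the kernel lattices of the components
$A_\alpha$. Therefore $g(A^{(M)})=\max_\alpha g(A_\alpha^{(M)})$. A component
whose kernel has dimension at most one contributes at most $M$. So nothing is
lost by the following standing assumption:
\begin{center}
\emph{$A$ is connected and $d\geq2$.}
\end{center}

Our main result, Theorem~\ref{thm:main}, replaces the recursion of \cite{FH} by
one that adds a whole layer of bricks and acts on the coefficients by an integer
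matrix $T$. Iterating $T$ on a single vector gains only its largest eigenvalue.
We show that $o(M)$ further bricks suffice to gain the \emph{product} of all
eigenvalues outside the unit circle.

This is enough to locate $\gamma(A)$ for every $A$. Identify $\Lambda$ with
$\Z^d$, put $S(x)=\sum_m x_mx_m^\T$, and define
\[
H(A)=\max\Bigl\{\sqrt{\det(d\cdot S)}:
S\in\conv\{S(x):x\in\G(A^{(g(A))})\}\Bigr\}.
\]
This number does not depend on the chosen basis of $\Lambda$. We prove that the
lower limit $\gamma(A)$ is a limit and that
\[
(2\sqrt e)^{-d}\,H(A)\leq\gamma(A)\leq H(A).
\]
Thus $H(A)^{1/d}$ gives $\gamma(A)^{1/d}$ up to a factor below $3.3$, whatever
the size and the entries of $A$. We also prove $\gamma(A)>d$, so the base in
\cite{FH} is never tight. Finally, as $d\to\infty$ and $t\to\infty$,
\[
\gamma(A)\geq\bigl((1-o(1))\,d\bigr)^{d/2}
\qquad\text{and}\qquad
\gamma(\mathbf 1_t)=\bigl((2-o(1))\,t\bigr)^{t/2}.
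\]
The second formula shows that the constant $1$ in the first cannot be raised
above $2$. Our lower bounds are asymptotic in $M$ and do not replace those of
\cite{FH} for small $M$.

Section~\ref{sec:main} contains the layered construction.
Section~\ref{sec:cor} derives the results on general matrices, and
Section~\ref{sec:ex} treats some small cases and $A_{t\times M}$.

\section{Main result}\label{sec:main}

Suppose that the linear relations on a list of vectors form a line, spanned by
an integer vector $h$ with relatively prime entries. We then say that the list
has \emph{weight} $\|h\|_1$. As in \cite{BO,FH}, lower bounds come from the
following consequence of \eqref{eq:SS}.

\begin{lemma}\label{lem:weight}
If a list of elements of $\G(C)$ has weight $w$, then $g(C)\geq w$.
\end{lemma}

Indeed, either $h$ is a circuit of $\G(C)$, or it is supported on two copies of
one vector and $w=2\leq g(C)$.

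A nonempty sequence in $\G(A)$ is a \emph{minimal zero-sum sequence} if it sums
to zero and no nonempty proper subsequence does. Read as a vector of $s$ bricks,
such a sequence lies in $\G(A^{(s)})$. Connectivity enters through the next
lemma. The matroid formed by the circuits of a matrix is studied in \cite{OW}.

\begin{lemma}\label{lem:frame}
\begin{itemize}
\item[(a)] There is an element $(x_0,\dots,x_d)\in\G(A^{(d+1)})$ any $d$ of
whose bricks are linearly independent.
\item[(b)] For all $u,v\in\G(A)$, some minimal zero-sum sequence begins with
$u,v$ or with $u,-v$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V\subseteq\Q^n$ be a subspace of dimension $d\geq1$ whose minimal supports
are the circuits of a connected matroid. We claim that $V$ is spanned by $d+1$
vectors of minimal support that satisfy a relation with no zero coefficient. For
$d=1$, take $v$ and $-v$. For $d\geq2$, use induction on $n$ and fix a
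coordinate $i$. By a theorem of Tutte \cite[Theorem 4.3.1]{Ox}, contracting $i$
or deleting $i$ leaves a connected matroid.

Contraction corresponds to forgetting coordinate $i$. This map is injective on
$V$, and vectors of minimal support lift to vectors of minimal support. So in
the first case the claim follows by induction.

In the second case, induction gives a family of $d$ vectors for
$\{y\in V:y_i=0\}$. Let $v$ be one of them and put $C=\supp(v)$. Among the
vectors $w$ of minimal support with $w_i\neq0$ and $\supp(w)\cap C\neq\emptyset$,
choose one for which $D=\supp(w)\setminus C$ is inclusion-minimal.

Every $y\in V$ supported in $C\cup D$ lies in the span of $v$ and $w$. To see
this, subtract a multiple of $w$ to make $y_i=0$. If $y_j\neq0$ for some
$j\in D$, then the support of $w-(w_j/y_j)y$ contains a minimal support that
includes $i$ and omits $j$. This support is not properly contained in
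$\supp(w)$, so it meets $C$, contrary to the choice of $w$. Hence $y$ is
supported in $C$ and is a multiple of $v$.

Choose $\lambda\neq0$ so that $w'=w-\lambda v$ vanishes at a point of
$C\cap\supp(w)$. By the last paragraph, $w'$ has minimal support. Replacing
$v=(w-w')/\lambda$ by $w$ and $w'$ proves the claim.

We thus have circuits $v_0,\dots,v_d$ of $A$, any $d$ of them independent, and
relatively prime positive integers $c_i$ with $\sum c_iv_i=0$. A vector
$y\in\Lambda$ with $y\sqsubseteq c_iv_i$ is an integer multiple of $v_i$. Hence
$x_i=c_iv_i$ satisfies (a).

The $v_i$ form a spanning circuit of the loopless vector matroid on $\G(A)$,
so this matroid is connected. If $u\neq\pm v$, take a circuit of it through $u$
and $v$. Adjust the signs of the vectors other than $u$ to make the coefficients
positive and relatively prime, and list each vector as often as its coefficient
says. If $u=\pm v$, take $(u,-u)$. This proves (b). \qed
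\end{proof}

A \emph{tile} is a vector of $\Lambda^M$ obtained from an element of some
$\G(A^{(M')})$, $M'\geq M$, by deleting bricks. The class of tiles is closed
under negation, permutation and deletion of bricks, and insertion of zero
bricks. We write $[v]_m$ for the vector with brick $v$ in position $m$ and zeros
elsewhere, and call it a \emph{leg} if $v\in\G(A)$.

The next lemma extends Lemma~\ref{lem:weight} to tiles and to short sums of
legs. It is in the spirit of the universality theorem of De Loera and Onn
\cite{DO}.

\begin{lemma}\label{lem:sim}
There is a constant $c_A$ with the following property. Let a list in $\Lambda^M$
have weight $w$. Suppose that each member is a tile or a nonempty sum of legs,
with $s$ legs used in total. Then $g(A^{(M')})\geq w$ for all
$M'\geq M+c_A(s+1)$.
\end{lemma}

\begin{proof}
Say that $z\in\Lambda^M$ is \emph{simulated at cost $k$} if there is a list of
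tiles in $\Lambda^{M+k}$ with two properties. First, the coefficient vectors of
those combinations that vanish in the last $k$ positions form a line. Second,
this line contains a $\pm1$-vector whose combination is $(z,0)$.

Tiles are simulated at cost $0$, and $z$ and $-z$ have the same cost. Suppose
that $(z,v)$ and $(z',-v)$ are simulated at costs $k$ and $k'$, where $v\neq0$.
Then $z+z'$ is simulated at cost $k+k'+1$: join the two lists, keep their
auxiliary positions disjoint, and make the position of $v$ auxiliary. We call
this \emph{gluing}.

Fix $a\in\G(A)$. By Lemma~\ref{lem:frame}(b), for every $v\in\G(A)$ one of
$(v,a)$ and $(v,-a)$ is a tile. Applied to two independent vectors, the same
lemma gives a tile with three bricks, all in $\G(A)$. Three gluings turn it into
$(\pm a,\pm a,\pm a)$ with some signs. Two of these signs agree. Removing the
third brick by gluing with a one-brick tile, we simulate $(a,a)$.

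Gluing with $\pm(a,a)$ reverses the sign of a brick $\mp a$. Thus $(a,a,-a)$ and
all $(v,-a)$ with $v\in\G(A)$ are simulated at bounded cost. Gluing with
$(a,a,-a)$ turns one brick $a$ into two. Gluing with $([v]_m,-a)$ turns a brick
$a$ into the leg $[v]_m$. Starting from the tile $(a)$, we can therefore
simulate any sum of $j\geq1$ legs at cost $O(j)$.

Replace each sum of legs in the given list by its simulation, with disjoint
auxiliary positions. This gives a list of tiles on $M+O(s)$ positions, of weight
at least $w$. Add $g(A)$ positions shared by all tiles, and use them to complete
each tile to a Graver basis element. Fix a shared position $m_0$ and independent
$b_1,\dots,b_d\in\G(A)$. Append the Graver basis elements $[b_j]_m-[b_j]_{m_0}$
for all $j$ and all shared $m\neq m_0$.

If a combination of completed tiles vanishes outside the shared positions, then
its shared bricks sum to zero. So exactly one combination of the appended
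vectors cancels it. The final list therefore has weight at least $w$. Pad it
with zero bricks and apply Lemma~\ref{lem:weight}. \qed
\end{proof}

We next cut a lattice of relations down to a line without losing its
determinant. The proof separates small from large primes as in the sieve of
Ekedahl and Poonen; see \cite{Po}. A lattice $\Gamma\subseteq\Z^k$ is
\emph{saturated} if it contains all integer points of its span. Its Euclidean
covolume in that span is denoted by $\det\Gamma$.

\begin{lemma}\label{lem:cut}
Fix $k$ and $K>1$. Let $\ell$ be sufficiently large and put
$X=\lceil\ell/\sqrt{\log\ell}\,\rceil$. Let $\Gamma\subseteq\Z^k$ be saturated
of rank $r\geq1$, with $\det\Gamma\leq K^\ell$. Then there are
$w^1,\dots,w^{r-1}\in\{1,\dots,X\}^k$ such that the vectors of $\Gamma$
orthogonal to all $w^i$ form a lattice of rank one, whose generator has length
at least $(2\sqrt k)^{-k}\det\Gamma$.
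\end{lemma}

\begin{proof}
For $r\geq2$ we find $w\in\{1,\dots,X\}^k$ such that
$\Gamma'=\Gamma\cap w^\perp$ has rank $r-1$ and
\begin{equation}\label{eq:cut}
\frac{\det\Gamma}{2\sqrt k}\leq\det\Gamma'\leq X\sqrt k\,\det\Gamma .
\end{equation}
Repeating this step, with $2K$ in place of $K$, proves the lemma.

Take a reduced basis of $\Gamma$, so that the product of the lengths is
$O(\det\Gamma)$. Each length is at least $1$, and hence is $O(K^\ell)$. Let $Q$
be the matrix with these rows, and let $Q_1,\dots,Q_k$ be its columns. As
$\Gamma$ is saturated, $Q$ has rank $r$ modulo every prime. Choose $w$ uniformly
at random. We bound the probability that some prime $p$ divides all entries of
$Qw$.

Two columns of $Q$ are independent modulo $p$. So the primes $p\leq X$
contribute at most
\[
\sum_{p\leq X}\Bigl(\frac1p+\frac1X\Bigr)^2
\leq\sum_p\frac1{p^2}+o(1)<\frac12 .
\]

For each $p>X$ there is an $i$ with $Q_i\not\equiv0\pmod p$. Fix $i$ with
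$Q_i\neq0$. The vector $Qw\wedge Q_i$ of $2\times2$ minors does not depend on
$w_i$. It is zero with probability at most $1/X$, since some column is not
parallel to $Q_i$. Otherwise it has a nonzero entry of size $e^{O(\ell)}$, so
only $O(\ell/\log X)$ primes $p>X$ divide it. A prime dividing $Qw$ must be
among these. If $Q_i\not\equiv0\pmod p$, then $p$ divides $Qw$ for at most one
value of $w_i$. Summing over $i$, the primes $p>X$ contribute
$O(1/X+\ell/(X\log X))=o(1)$.

Let $\pi$ be the orthogonal projection onto the span of $\Gamma$. Some unit
vector $e_i$ has $\|\pi e_i\|_2\geq1/\sqrt k$. With the other entries of $w$
fixed, at most one value of $w_i$ gives $\|\pi w\|_2<1/(2\sqrt k)$.

Hence there is a $w$ such that $Qw$ has relatively prime entries and
$\|\pi w\|_2\geq1/(2\sqrt k)$. The form $y\mapsto w^\T y$ then maps $\Gamma$
onto $\Z$, and its consecutive level sets lie at distance $1/\|\pi w\|_2$. Thus
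$\det\Gamma'=\|\pi w\|_2\det\Gamma$, which gives \eqref{eq:cut}. \qed
\end{proof}

For $u\in\Lambda$, call $c\in\Lambda^M$ a \emph{$u$-stem} if $(c,u)$ is a tile.
For a square matrix $T$ with eigenvalues $\lambda_i$, counted with multiplicity,
let
\[
\mu(T)=\prod_i\max\{1,|\lambda_i|\}\geq|\det T|
\]
be the Mahler measure of its characteristic polynomial.

\begin{theorem}\label{thm:main}
Let $A$ be connected with $d\geq2$, and let $u_1,\dots,u_r\in\Lambda$ be
linearly independent. Let $T$ be an integer matrix with rows and columns indexed
by $\{1,\dots,r\}\times\{1,\dots,M_0\}$. Suppose that for every $(j,m)$ the
vector
\[
c^{j,m}=\sum_{j',m'}T_{(j',m'),(j,m)}\,[u_{j'}]_{m'}\in\Lambda^{M_0}
\]
is a $u_j$-stem. Then $\gamma(A)\geq\mu(T)^{1/M_0}$.
\end{theorem}

\begin{proof}
Put $N=rM_0$. Take $\ell$ layers, numbered $1,\dots,\ell$, of $M_0$ positions
each. For $0\leq i\leq\ell$ and every $(j,m)$, let $z^{i,j,m}$ have $[u_j]_m$ in
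layer $i$ and $c^{j,m}$ in layer $i+1$. The first part is omitted for $i=0$, and
the second for $i=\ell$. All these vectors are tiles.

Let $h^i\in\Q^N$ collect the coefficients of the $z^{i,j,m}$ in a linear
combination. The combination vanishes in layer $i$ if and only if
$h^i=-Th^{i-1}$. So a relation is determined by the freely chosen vector $h^0$,
and $h^\ell=Rh^0$ with $R=(-T)^\ell$.

The lattice $\Gamma=\{(y,Ry):y\in\Z^N\}\subseteq\Z^{2N}$ is saturated, and
$\det\Gamma=\sqrt{\det(I+R^\T R)}=e^{O(\ell)}$. By Weyl's inequality, the
product of the $j$ largest moduli of eigenvalues of $R$ is at most the product
of its $j$ largest singular values. Hence
\[
\det\Gamma\geq\mu(R)=\mu(T)^\ell .
\]

Take $w^1,\dots,w^{N-1}$ from Lemma~\ref{lem:cut} and fix $a\in\G(A)$. Add one
new position for each $w^i$. In it, give the $2N$ vectors $z^{0,j,m}$ and
$z^{\ell,j,m}$ the bricks $w^i_1a,\dots,w^i_{2N}a$. This forces $(h^0,h^\ell)$
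to be orthogonal to every $w^i$. The relations now form a line, and the weight
of the list is $\Omega(\mu(T)^\ell)$.

The $2N$ altered vectors are sums of $O(X)=o(\ell)$ legs, and the other vectors
are still tiles. By Lemma~\ref{lem:sim}, we have
$g(A^{(M)})=\Omega(\mu(T)^\ell)$ whenever $M\geq\ell M_0+o(\ell)$. For large $M$
we can thus take $\ell=(1-o(1))M/M_0$. \qed
\end{proof}

For a first example, take $x_0,\dots,x_d$ from Lemma~\ref{lem:frame}(a), and let
$M_0=1$, $u_j=x_j$ and $c^{j,1}=x_0$ for $1\leq j\leq d$. Then $T=-J$, where $J$
denotes an all-ones matrix, and we obtain $\gamma(A)\geq d$. This recovers the
growth rate of the general bound in \cite{FH}.

\section{Corollaries}\label{sec:cor}

To apply Theorem~\ref{thm:main} to an arbitrary matrix, we need large stems for
a prescribed $u$. The next lemma supplies them. It is modelled on the fact that,
in a connected matroid, every element lies on a circuit of at least half the
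maximum size; see \cite{Wu}.

\begin{lemma}\label{lem:split}
For every $u\in\G(A)$, every $x\in\G(A^{(M)})$ is the difference of two
$u$-stems.
\end{lemma}

\begin{proof}
Write $\sigma(\eta)$ for the sum of the bricks of $\eta$, and let
\[
\Sigma=\{\sigma(\eta):\eta\in\Lambda^M,\ \eta\sqsubseteq x\}.
\]
Passing from $\eta$ to $x-\eta$ shows that $\Sigma=-\Sigma$. The set $\Sigma$
contains some $v\in\G(A)$, namely any one with $v\sqsubseteq x_m$ for a nonzero
brick $x_m$.

Consider the sequences $\zeta$ in $\G(A)$ that begin with $u$, have no nonempty
zero-sum subsequence, and satisfy $\sigma(\zeta)\in\Sigma$. One such sequence is
obtained by deleting the second term of the sequence in
Lemma~\ref{lem:frame}(b). Take a shortest $\zeta$. Choose $\xi\in\Lambda^M$ with
$\xi\sqsubseteq x$ and $\sigma(\xi)=-\sigma(\zeta)$. This sum is nonzero, so
$\xi\neq x$.

We claim that $(\xi,\zeta)$ is a Graver basis element. Write it as a
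sign-compatible sum $(\eta',\zeta')+(\eta'',\zeta'')$ of integer kernel vectors.
Each term of $\zeta$ belongs entirely to one summand. Say that the first term
belongs to $\zeta'$. Since $\sigma(\zeta')=-\sigma(\eta')\in\Sigma$, the choice
of $\zeta$ gives $\zeta'=\zeta$. Then $\zeta''=0$ and $\sigma(\eta'')=0$. As
$\eta''\sqsubseteq\xi\sqsubseteq x$ and $\xi\neq x$, the minimality of $x$ gives
$\eta''=0$. This proves the claim.

The same argument, with $-x$ and $\xi-x$ in place of $x$ and $\xi$, shows that
$(\xi-x,\zeta)$ is a Graver basis element. So both $\xi$ and $\xi-x$ are
$u$-stems. \qed
\end{proof}

\begin{corollary}\label{cor:H}
If $A$ is connected and $d\geq2$, then
\[
\gamma(A)\geq(2\sqrt e)^{-d}H(A)
\qquad\text{and}\qquad
g(A^{(M)})=O\bigl(M^{g(A)+1}H(A)^M\bigr).
\]
\end{corollary}

\begin{proof}
We first choose a basis $u_1,\dots,u_d$ of $\Lambda$ inside $\G(A)$. For each
$i$, consider the vectors of $\Lambda$ whose first nonzero coordinate is the
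$i$-th and is positive. If there are any, minimize that coordinate. A
sign-compatible decomposition shows that the minimum is attained in $\G(A)$. The
vectors so chosen form a triangular basis, which we use to identify $\Lambda$
with $\Z^d$.

Put $N=dM$. Deleting the last brick identifies the integer kernel of $A^{(M+1)}$
with $\Z^N$. Let $\Delta$ be the largest absolute determinant of $N$ elements of
$\G(A^{(M+1)})$ in these coordinates. We claim that
\begin{equation}\label{eq:Delta}
e^{-N/2}(M+1)^{-d/2}H(A)^M\leq\Delta\leq H(A)^M\qquad\text{for }M\geq g(A).
\end{equation}

Let the columns $x^1,\dots,x^N$ of $B$ attain $\Delta$, and let $S_1,\dots,S_M$
be the diagonal $d\times d$ blocks of $BB^\T$. Fischer's inequality, and the
concavity and monotonicity of $\log\det$, give
\[
\Delta^2\leq\prod_m\det S_m
\leq\det\Bigl(\frac1M\sum_mS_m\Bigr)^M
\leq\det\Bigl(\frac dN\sum_iS(x^i)\Bigr)^M\leq H(A)^{2M}.
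\]

For the other inequality we sample columns independently, following Nikolov
\cite{Ni}. Let $S$ attain $H(A)$. Choose a random $x\in\G(A^{(M+1)})$ with
$\E S(x)=S$ whose distribution is invariant under permutations of the bricks.
Since the bricks sum to zero,
\[
\E\,x_mx_m^\T=\frac S{M+1},\qquad
\E\,x_mx_{m'}^\T=-\frac S{M(M+1)}\quad(m\neq m').
\]
The second moment matrix $W$ of the first $M$ bricks therefore satisfies
\[
W=\frac{(M+1)I-J}{M(M+1)}\otimes S,\qquad
\det W=\frac{(\det S)^M}{M^N(M+1)^d}.
\]
Expanding the determinant shows that $N$ independent copies have expected
squared determinant $N!\det W$. As $N!\geq(dM/e)^N$, this proves
\eqref{eq:Delta}.

Now index the columns of $B$ by the pairs $(j,m)$. By Lemma~\ref{lem:split},
column $(j,m)$ is a difference of two $u_j$-stems. By multilinearity, some
choice of one stem for each column gives a matrix $T$ with
$|\det T|\geq2^{-N}\Delta$. Theorem~\ref{thm:main} yields
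$\gamma(A)\geq2^{-d}\Delta^{1/M}$. Letting $M\to\infty$ in \eqref{eq:Delta}
proves the lower bound.

For the upper bound we use Cramer's rule, as in \cite{BO}. A circuit of the
matrix $G=\G(A^{(M+1)})$ has at most $N+1$ nonzero entries, each of absolute
value at most $\Delta$. An element of $\G(G)$ is a sign-compatible combination
of at most $|G|=O(M^{g(A)})$ circuits, and by minimality the coefficients are at
most $1$. Now apply \eqref{eq:SS} and \eqref{eq:Delta}. \qed
\end{proof}

The lines of an affine plane give a bound that depends on $d$ alone. For a prime
power $q$, define a matrix $P$ with rows and columns indexed by
$\F_q\times\F_q^*$ by
\[
P_{(\rho,\kappa),(b,D)}=
\begin{cases}1&\text{if }\rho=b+D\kappa,\\0&\text{otherwise.}\end{cases}
\]
Let $\chi$ be an additive character of $\F_q$. On the functions
$(b,D)\mapsto\chi(b)\phi(D)$, the matrix $P$ acts through
$K_\chi=(\overline{\chi(D\kappa)})_{\kappa,D\in\F_q^*}$. For trivial $\chi$ we
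have $K_\chi=J$, and otherwise $K_\chi^*K_\chi=K_\chi K_\chi^*=qI-J$. So $P$ is
normal. It has $(q-1)(q-2)$ singular values $\sqrt q$ and one singular value
$q-1$, and the remaining ones are $0$ or $1$.

\begin{corollary}\label{cor:univ}
If $A$ is connected and $d\geq2$, then
\[
\gamma(A)\geq(q-1)^{1/(q-1)}\,q^{(q-2)/2}
\]
for every prime power $q\leq d$. Moreover, $\gamma(A)>d$, and
$\gamma(A)\geq d^{d/2}e^{-O(d/\log d)}$ with an absolute implied constant.
\end{corollary}

\begin{proof}
Label $q$ of the bricks in Lemma~\ref{lem:frame}(a) as $u_b$ with $b\in\F_q$,
and label $M_0=q-1$ positions by $\F_q^*$. The vector
$c^{b,D}=\sum_{\kappa\neq0}[u_{b+D\kappa}]_\kappa$ uses each of these bricks
other than $u_b$ once, so it is a $u_b$-stem. Theorem~\ref{thm:main} applies
with $T=P$, and $\mu(P)=(q-1)q^{(q-1)(q-2)/2}$.

By the prime number theorem with its classical error term, the largest prime
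$q\leq y$ satisfies
\begin{equation}\label{eq:prime}
q=y\bigl(1-O(\log^{-2}y)\bigr).
\end{equation}
Taking $y=d$ gives the asymptotic bound. For $d\geq5$, Bertrand's postulate
shows that this prime satisfies $q^{(q-2)/2}\geq q^{3/2}>2q>d$. For $d=4$, the
choice $q=4$ gives $4\cdot3^{1/3}>4$. The cases $d=2,3$ are settled in
Section~\ref{sec:ex}. \qed
\end{proof}

The same lemmas allow us to chain many copies of a single relation.

\begin{corollary}\label{cor:limit}
If $A$ is connected and $d\geq2$, then $g(A^{(M)})^{1/M}\to\gamma(A)$ as
$M\to\infty$.
\end{corollary}

\begin{proof}
Fix a large $M$. By the proof of Corollary~\ref{cor:H}, the matrix $\G(A^{(M)})$
has a circuit $h$ with
\[
M^{-O(1)}g(A^{(M)})\leq\|h\|_\infty\leq e^{O(M)}.
\]
The integer $\|h\|_\infty$ exceeds $1$, since $\gamma(A)>1$, and it has
$O(M/\log M)$ distinct prime factors. So $h$ has relatively prime nonzero
entries $f_0,\dots,f_r$ with $|f_r|=\|h\|_\infty$ and $1\leq r=O(M/\log M)$.

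For each $j$, let $x$ be the vector with coefficient $f_j$. Choose $v\in\G(A)$
and $m$ with $v\sqsubseteq x_m$, and take a new position $m'$. Replace $x$ by
the two Graver basis elements $y^j=[v]_m-[v]_{m'}$ and $x-y^j$. The relations
still form a line, and $y^j$ has coefficient $f_j$ in its primitive generator.

Take $\ell+r$ copies of this list on disjoint positions. An integer relation on
them is given by integer multipliers $\tau_1,\dots,\tau_{\ell+r}$. Fix
$a\in\G(A)$. For each $i=1,\dots,\ell$, add a new position, and for each $j$
give the vector $y^j$ of copy $i+j$ the brick $a$ there. This imposes
$\sum_jf_j\tau_{i+j}=0$. The last $r$ multipliers are then obtained from the
first $r$ by applying $C^\ell$, where $C$ is the rational companion matrix of
$f(z)=\sum_jf_jz^j$.

Let $\Gamma$ be the lattice of integer points in the graph of $C^\ell$. As
$f_rC$ is integral, $\det\Gamma=e^{O(\ell)}$. Write a basis of $\Gamma$ as the
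columns of $\binom{B}{C^\ell B}$. Up to sign, its maximal minors include
$\det B$ and the products of $\det B$ with all minors of $C^\ell$. Hence
$\det\Gamma\geq|\det B|$, and $(\det B)\,\psi$ has integer coefficients, where
$\psi$ is the characteristic polynomial of $C^\ell$. On the other hand,
\[
f_r^\ell\,\psi(z^\ell)=\pm\prod_{\omega^\ell=1}f(\omega z)
\]
has relatively prime integer coefficients, because no factor vanishes modulo a
prime ideal of the cyclotomic integers. So $f_r^\ell$ divides $\det B$, and
$\det\Gamma\geq|f_r|^\ell$.

Impose the equations of Lemma~\ref{lem:cut} as in the proof of
Theorem~\ref{thm:main}, using the vectors $y^0$ of the first and last $r$
copies. For $\ell\to\infty$, the resulting list has weight $\Omega(|f_r|^\ell)$.
Its altered vectors use at most $3(r+1)(\ell+r)+o(\ell)$ legs. By
Lemma~\ref{lem:sim},
\[
\gamma(A)\geq\|h\|_\infty^{1/(M+O(r))},
\]
where the implied constant depends only on $A$. Letting $M\to\infty$ gives
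$\gamma(A)\geq\limsup g(A^{(M)})^{1/M}$. \qed
\end{proof}

\section{Sample constructions}\label{sec:ex}

\paragraph{Dimensions two and three.}
Take $x_0,\dots,x_d$ from Lemma~\ref{lem:frame}(a) and put $u_j=x_j$ for
$1\leq j\leq d$. Positions are read modulo $M_0$, and $Z$ denotes the cyclic
shift. For $d=2$, let $M_0=4$ and
\[
c^{1,m}=[x_0]_m+[u_2]_{m+1},\qquad c^{2,m}=[x_0]_m+[u_1]_{m-1}.
\]
Then $T=\left(\begin{smallmatrix}-I&Z^{-1}-I\\Z-I&-I\end{smallmatrix}\right)$
has the eigenvalues $-1\pm|1-\omega|$ with $\omega^4=1$. So
$\mu(T)=3(1+\sqrt2)^2>2^4$ and $\gamma(A)>2$.

For $d=3$, let $M_0=3$, read the index of $u_j$ modulo $3$, and put
\[
c^{j,m}=[x_0]_m+[u_{j+1}]_{m+1}+[u_{j+2}]_{m+2}.
\]
Then $T=-J\otimes I+Z\otimes Z+Z^2\otimes Z^2$ has the eigenvalues $-4,-4,2,2$
and, five times, $-1$. So $\mu(T)=4^3$ and $\gamma(A)\geq4$. This completes the
proof of Corollary~\ref{cor:univ}.

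\paragraph{Large entries.}
Let $A=(1,1,K)$ with $K=2j+1\geq3$. The bound of \cite{FH} has base $2$, whereas
Corollary~\ref{cor:H} gives $\gamma(A)=\Theta(K^3)$. Indeed, in the coordinates
$(y_1,-y_3)$ on $\Lambda$, the Graver basis consists of $\pm(1,0)$ and
$\pm(i,1)$ with $0\leq i\leq K$. The vectors $(0,1)$ and $(K,1)$ are circuits,
and $\gcd(j+1,K)=1$. So the two bricks $j(0,1)$ and $(j+1)(K,1)$, together with
$K$ bricks $-(j+1,1)$, form a Graver basis element. It gives
$H(A)\geq2j(j+1)K$.

Conversely, decompose the bricks of any $x\in\G(A^{(M)})$ sign-compatibly into
elements of $\G(A)$, and pair off the terms with second coordinates $1$ and
$-1$. The first coordinates then form a minimal zero-sum sequence of integers in
$[-K,K]$. Such a sequence can be ordered so that its partial sums are distinct
and lie in $(-K,K]$, so it has at most $2K$ terms. Hence there were at most $4K$
terms before pairing. The diagonal entries of $S(x)$ are thus at most $16K^4$
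and $16K^2$, and $H(A)\leq32K^3$.

\paragraph{Complete bipartite graphs.}
Here the losses in Corollary~\ref{cor:H} can be avoided by choosing nearly
orthogonal stems.

\begin{theorem}\label{thm:bip}
For $t\geq3$, with an absolute implied constant,
\[
(2t)^{t/2}e^{-O(t/\log t)}\leq\lim_{M\to\infty}g(A_{t\times M})^{1/M}
\leq\frac{(2t)^{(t-1)/2}}{\sqrt t}.
\]
\end{theorem}

\begin{proof}
The elements $e_a-e_{a'}$ of $\G(\mathbf 1_t)$ are the arcs of the complete
digraph on $t$ vertices. The elements of $\G(A_{t\times M})$ are its directed
cycles, with the arcs placed in distinct bricks. They have squared length at
most $2t$. If the columns of $U$ are a basis of $\Lambda$, then $\det(U^\T U)=t$
and $\tr(U^\T U\,S(x))\leq2t$. The inequality of arithmetic and geometric means
gives $t\,H(\mathbf 1_t)^2\leq(2t)^{t-1}$. The upper bound now follows from
Corollaries~\ref{cor:H} and~\ref{cor:limit}.

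For the lower bound we may assume that $t$ is large. Vertex-disjoint directed
paths can be joined into one cycle. So any union of such paths, with its arcs in
distinct bricks, is a tile. We construct these unions from a twisted Kronecker
product.

Let $q$ be the largest prime with $q^3\leq2t$. Put $s=(q-1)/2$ and
$Y=\{1,\dots,s\}\subseteq\F_q$. Define a matrix $V$ with rows and columns
indexed by $\F_q\times Y$ by
\[
V_{(x,j),(b,D)}=\begin{cases}
1&\text{if }x=b+Dj,\\-1&\text{if }x=b-Dj,\\0&\text{otherwise.}\end{cases}
\]
The inner product of the columns $(b,D)$ and $(b',D')$ is
\[
|\{j\in\F_q^*:(D-D')j=b'-b\}|-|\{j\in\F_q^*:(D+D')j=b'-b\}|.
\]
Since $D+D'\neq0$, it follows that $V^\T V=(qI_q-J)\otimes I_s$. So $V$ has
$(q-1)s$ singular values $\sqrt q$.

Label $r=q^2s<t$ of the vertices by triples
$a=(x,j',\rho)\in\F_q\times Y\times\F_q$. Call one further vertex $*$, and put
$u_a=e_a-e_*$. Label $M_0=sq(q-1)$ positions by triples
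$m=(j,y,\kappa)\in Y\times\F_q\times\F_q^*$. For columns $(b,D)$ and $(b',D')$
of $V$ and a column $(b'',D'')$ of $P$, define $c=\sum_{a,m}c(a,m)[u_a]_m$ by
\begin{equation}\label{eq:twist}
c(a,m)=V_{(x,j),(b,D)}\cdot V_{(y,j'),(b',D')}\cdot
P_{(\rho-xy,\kappa),(b'',D'')}.
\end{equation}
There are $N=(qs)^2q(q-1)=rM_0$ such vectors. We claim that each is a union of
vertex-disjoint directed paths that avoids $*$ and all vertices with $x=b$.

Fix a position $(j,y,\kappa)$. If $y=b'$, the brick is zero. Otherwise, a
nonzero entry requires one particular $j'$ and $x=b\pm Dj$, and then $\rho$ is
determined. The two entries have opposite signs, so the brick is an arc that
avoids $*$.

Next fix a vertex $(x,j',\rho)$. If $x=b$, it meets no arc. Otherwise, a nonzero
entry requires one particular $j$ and $y=b'\pm D'j'$, and each choice of $y$
allows at most one $\kappa$. The two choices give opposite signs. So all
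in-degrees and out-degrees are at most one.

It remains to exclude cycles. Along a cycle, $j$ and $j'$ would be constant. Put
$x_\pm=b\pm Dj$ and $y_\pm=b'\pm D'j'$. The arcs alternate between $y=y_+$ and
$y=y_-$, and $\rho-xy$ has the same value at both ends of an arc. So two
successive arcs lead from $(x_+,j',\rho)$ to $(x_+,j',\rho+\delta)$, where
\[
\delta=(x_--x_+)(y_+-y_-)\neq0 .
\]
As $q$ is prime, the cycle would visit $(x_+,j',\rho)$ for every $\rho$. But for
$\rho=b''+x_+y_+$ this vertex meets no arc with $y=y_+$, since that would
require $\kappa=0$. The claim follows.

Thus $c$ is a $u_a$-stem for every $a$ with first coordinate $b$. For each $b$
there are $N/q$ vectors \eqref{eq:twist}, and also $N/q$ pairs $(a,m)$ in which
$a$ has first coordinate $b$. Matching them arbitrarily gives a matrix $T$ as in
Theorem~\ref{thm:main}.

The substitution $\rho\mapsto\rho-xy$ permutes the pairs $(a,m)$. So $T$ equals
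$V\otimes V\otimes P$ up to permutations of rows and columns. It has the
singular value $q^{3/2}$ with multiplicity at least
\[
k=((q-1)s)^2(q-1)(q-2)\geq(1-4/q)N .
\]
By the Cauchy--Binet formula, the squares of the $k\times k$ minors of $T$ sum
to at least $q^{3k}$. Hence one of these minors has absolute value at least
$q^{3k/2}/\binom Nk$.

Keep the $k$ columns of this minor. Replace the other columns by the negative
unit vectors belonging to the $N-k$ rows outside the minor. The new columns are
again stems, because $(-u_{a'},u_a)$ is a directed path or a $2$-cycle for all
$a,a'$. Up to sign, the determinant of the new matrix is the chosen minor. Since
$\binom Nk\leq(eq/4)^{4N/q}$, Theorem~\ref{thm:main} gives
\[
\log\gamma(\mathbf 1_t)\geq\frac r2\log q^3-O\Bigl(\frac{r\log q}q\Bigr).
\]
By \eqref{eq:prime}, both $q^3$ and $2r$ equal $2t(1-O(\log^{-2}t))$. The
right-hand side is therefore $\frac t2\log(2t)-O(t/\log t)$. \qed
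\end{proof}

By Corollary~\ref{cor:univ} and Theorem~\ref{thm:bip}, the infimum of
$\gamma(A)^{2/d}/d$ over connected matrices with kernel of dimension $d$ lies
between $1-o(1)$ and $2+o(1)$. We do not know its asymptotic value.

\begin{thebibliography}{99}
\bibitem{BO} Y.~Berstein and S.~Onn, \emph{The Graver complexity of integer
programming}, Ann. Comb. \textbf{13} (2009), 289--296.
\bibitem{DHOW} J.~A. De Loera, R.~Hemmecke, S.~Onn, and R.~Weismantel,
\emph{$N$-fold integer programming}, Discrete Optim. \textbf{5} (2008),
231--241.
\bibitem{DO} J.~A. De Loera and S.~Onn, \emph{All linear and integer programs
are slim 3-way transportation programs}, SIAM J. Optim. \textbf{17} (2006),
806--821.
\bibitem{FH} E.~Finhold and R.~Hemmecke, \emph{Lower bounds on the Graver
complexity of $M$-fold matrices}, arXiv:1311.3853.
\bibitem{KT} T.~Kudo and A.~Takemura, \emph{A lower bound for the Graver
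complexity of the incidence matrix of a complete bipartite graph},
arXiv:1102.4674.
\bibitem{Ni} A.~Nikolov, \emph{Randomized rounding for the largest simplex
problem}, arXiv:1412.0036.
\bibitem{Ox} J.~Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press,
2011.
\bibitem{OW} J.~Oxley and S.~Wang, \emph{Dependencies among dependencies in
matroids}, Electron. J. Combin. \textbf{26} (2019), P3.46.
\bibitem{Po} B.~Poonen, \emph{Squarefree values of multivariable polynomials},
Duke Math. J. \textbf{118} (2003), 353--373.
\bibitem{SS} F.~Santos and B.~Sturmfels, \emph{Higher Lawrence configurations},
J. Combin. Theory Ser. A \textbf{103} (2003), 151--164.
\bibitem{Wu} P.-L. Wu, \emph{On large circuits in matroids}, Graphs Combin.
\textbf{17} (2001), 365--388.
\end{thebibliography}

\end{document}
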